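# When Does Recurrence Suffice for Least Squares Adaptive Stabilisation? An Exact Threshold and a Pólya Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study certainty equivalence control with regularised least squares for linearly parameterised stochastic systems with bounded inputs and noise. The system is excited only regionally, and it can be held in a bounded set once the parameter is known accurately. We ask what happens if the state leaves this set before learning is complete, but keeps returning. Let $q$ bound the conditional tail of the excursion sizes, which are the return times when the regressors are bounded by one. We show that the state is almost surely captured by the set, for every system in the class, if and only if $q$ passes an explicit integral test. The boundary lies at $q(r)\asymp\ln\ln\ln r/\ln r$. Necessity is shown by a purpose-built plant with a noise-free memory coordinate. A second plant, with regenerative excursions and uniform noise, gives failure for $q(r)=(\ln r)^{-\beta}$ with any $\beta<1$. For a piecewise-affine system that performs an isotropic random walk outside its controllable region, capture is almost sure from every initial state exactly in dimensions one and two.

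## 1 Introduction

An adaptive controller for a nonlinear plant often has authority, and receives informative data, only in part of the state space. A poor early estimate can then push the state out of the region where the estimate could be corrected.

Siriya, Zhu, Nešić and Pu [12] developed a framework for this situation, building on their identification results in [11]. They combine regularised least squares (RLS) with a policy that makes a set invariant when the estimate is accurate. Their regional guarantee holds with probability $1-\delta$, provided that a bound on the learning time is smaller than a bound on the first exit time. For a bounded invariant set in $\mathbb R^n$, this containment condition fails once $\delta$ is small. Recent almost sure results for nonlinear plants [8, 14] rely instead on global stabilisability or invertibility assumptions.

There is also a substantial literature on estimation from sparse excitation. Lai and Wei [6] proved that least squares is consistent when the extreme eigenvalues of the Gramian satisfy $\ln\lambda_{\max}=o(\lambda_{\min})$. They also gave a design, steered by past noise, for which it fails at the boundary. With Gaussian noise, $\lambda_{\min}\to\infty$ suffices for almost every parameter [5, 13], but Gaussian noise admits no bounded invariant set. For uncontrolled recurrent chains, consistency has been obtained for truncated estimators [7, 9]. In particular, Liu and Li [9] bound $\lambda_{\min}$ below by the number of visits to a bounded set, and for a fixed parameter they discard the data collected outside a bounded set.

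These results leave open what happens to the controller of [12] after an exit. *If the state keeps coming back, does the controller eventually keep it?* Our contributions are as follows. Throughout, the invariant set, the inputs and the noise are bounded.

Firstly, we replace the containment condition by a pathwise one that allows any number of exits. With high probability, the state is captured at any visit where the number of visits exceeds a constant times the logarithm of the accumulated regressor energy.

Secondly, we determine exactly which tail bounds on the excursions guarantee almost sure capture throughout the class. Recurrence alone is not enough. However, the admissible tails include some with an infinite logarithmic moment, for which the Lai–Wei condition does not follow from counting visits.

Thirdly, we show that the tail $1/\ln r$ cannot be relaxed to any smaller power of the logarithm. This remains true when the input acts only inside the invariant set, the excursions regenerate, and the noise is uniform on a cube.

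Finally, we treat the $n$-dimensional version of the piecewise-affine (PWA) example in [12]. Capture is almost sure from every initial state if and only if $n\le2$, as in Pólya's theorem [10].

Section 2 describes the problem and Section 3 states the main results. Section 4 contains the examples, Section 5 the proofs, and Section 6 the conclusion.

**Notation.** We write $|\cdot|$ for the Euclidean and induced norms, $e_i$ for the coordinate vectors, and $\operatorname{frac}$ for the fractional part. The map $\operatorname{sat}_r$ is the projection onto the ball of radius $r$ about the origin, and $\operatorname{sign}(0)=0$. The positive constants $c,C$ may change from line to line. They depend only on the system, the policy and the regularisation parameter.

## 2 Problem Setup and Framework

### 2.1 System and Adaptive Controller

Following [12], consider
$$X(t+1)=f(X(t),U(t))+\theta_*^\top\psi(X(t),U(t))+W(t+1),\qquad X(0)=x_0, \tag{1}$$
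with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R^m$ and unknown $\theta_*\in\mathbb R^{d\times n}$. Put $g(x,u,w)=f(x,u)+\theta_*^\top\psi(x,u)+w$. The input is
$$U(t)=\alpha(X(t),S(t),\hat\theta(t-1)), \tag{2}$$
where $S(t)$ is exploratory noise and $\hat\theta(-1)=\hat\theta(0)=\vartheta_0$. For $t\ge1$, let $Z(t)=\psi(X(t-1),U(t-1))$ and
$$G(t)=\gamma I+\sum_{s=1}^tZ(s)Z(s)^\top,\qquad \hat\theta(t)=G(t)^{-1}\sum_{s=1}^tZ(s)\big(X(s)-f(X(s-1),U(s-1))\big)^\top,$$
with $\gamma>0$. Thus
$$\hat\theta(t)-\theta_*=G(t)^{-1}\Big(\sum_{s=1}^tZ(s)W(s)^\top-\gamma\theta_*\Big). \tag{3}$$
Let $\mathcal F_t$ be generated by $W$ and $S$ up to time $t$. The *predicted state* $\bar X(t+1)=g(X(t),U(t),0)$ is $\mathcal F_t$-measurable.

### 2.2 Standing Assumptions

**Assumption 1 (Regularity).** The maps $f,\psi,\alpha$ are Borel, $f$ and $\psi$ are bounded on bounded sets, and $|\alpha|\le u_{\max}$. The sequences $W$ and $S$ are i.i.d. and mutually independent, with supports $\mathbb W$ and $\mathbb S$. Moreover, $\mathbb EW(t)=0$ and $|W(t)|\le\bar w$.

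**Assumption 2 (Regional excitation [11]).** There are a Borel set $\mathcal X_{\rm PE}$ and constants $c_{\rm PE},p_{\rm PE}>0$ such that, for all $x\in\mathcal X_{\rm PE}$, all $\vartheta$ and all unit vectors $\zeta$,
$$\mathbb P\big(|\zeta^\top\psi(x+W,\alpha(x+W,S,\vartheta))|^2\ge c_{\rm PE}\big)\ge p_{\rm PE}.$$

**Assumption 3 (Bounded invariant set).** There are a bounded Borel set $\mathcal X_{\rm RPI}$, an integer $h\ge1$ and constants $\bar\vartheta,p_0>0$ with the following properties.

1. If $x\in\mathcal X_{\rm RPI}$, $s\in\mathbb S$, $w\in\mathbb W$ and $|\vartheta-\theta_*|\le\bar\vartheta$, then $g(x,\alpha(x,s,\vartheta),w)\in\mathcal X_{\rm RPI}$.
2. On $\{X(t)\in\mathcal X_{\rm RPI}\}$, we have $\mathbb P(\bar X(s)\in\mathcal X_{\rm PE}\text{ for some }t<s\le t+h\mid\mathcal F_t)\ge p_0$.

In [12], every state predicted from $\mathcal X_{\rm RPI}$ must lie in $\mathcal X_{\rm PE}$. This implies the second property with $h=p_0=1$. We impose no growth bound on the dynamics.

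## 3 Main Results

### 3.1 Capture after Excursions

Let $T_1<T_2<\cdots$ be the times at which $X(t)\in\mathcal X_{\rm RPI}$, with $T_k=\infty$ if there are fewer than $k$ visits. Let $N(t)$ count the visits in $\{0,\dots,t\}$, and define
$$\Lambda(t)=e+\sum_{s=1}^t\max(1,|Z(s)|^2).$$
The state is *captured* if it lies in $\mathcal X_{\rm RPI}$ at all sufficiently large times.

**Theorem 1 (Capture bound).** Suppose Assumptions 1–3 hold. There is a constant $K$ such that, for all $x_0$, $\vartheta_0$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. If at some time $t_0$
$$X(t_0)\in\mathcal X_{\rm RPI}\quad\text{and}\quad N(t_0)\ge K\ln(\Lambda(t_0)/\delta), \tag{4}$$
then for all $t\ge t_0$,
$$X(t)\in\mathcal X_{\rm RPI}\quad\text{and}\quad|\hat\theta(t)-\theta_*|^2\le \frac{K\ln(\Lambda(t)/\delta)}{N(t)}.$$

Condition (4) is needed only once, because invariance then sustains it. To see when it occurs, define the *size* of the $k$th excursion as
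$$E_k=\Lambda(T_{k+1})-\Lambda(T_k),$$
with $E_k=\infty$ if there is no return. If $|\psi|\le1$, this is the return time.

**Definition 1.** A *tail* is a non-increasing, right-continuous function $q:[1,\infty)\to[0,1]$ that tends to zero. The closed loop is *$q$-recurrent* if $T_1<\infty$ almost surely and there is an $r_0$ such that
$$\mathbb P(E_k>r\mid\mathcal F_{T_k})\le q(r)\qquad\text{for all }k\ge1,\ r\ge r_0.$$

The relevant condition on $q$ is
$$\int_e^\infty r^{-Kq(r)}\,\frac{dr}{r\ln r}=\infty\qquad\text{for every }K>0. \tag{$\star$}$$
It holds if $q(r)=o(\ln\ln\ln r/\ln r)$. It fails if $q(r)\ge c\ln\ln\ln r/\ln r$ for some $c>0$ and all large $r$.

**Theorem 2 (Almost sure capture).** Suppose Assumptions 1–3 hold and the closed loop is $q$-recurrent for a tail satisfying $(\star)$. Then, almost surely, the state is captured and $|\hat\theta(t)-\theta_*|=O(\sqrt{\ln t/t})$.

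Consequently, for every $\delta\in(0,1)$ there is a non-increasing, eventually zero function $\eta$ such that
$$\mathbb P\big(|X(t)|\le\eta(t)+c_2\ \text{ for all }t\big)\ge1-\delta,\qquad c_2=\sup_{x\in\mathcal X_{\rm RPI}}|x|. \tag{5}$$

Thus a stability bound of the form in [12] holds at every confidence level, and uniformly in time.

**Remark 1.** For i.i.d. excursions, $\ln\Lambda(T_k)=o(k)$ holds exactly when $\mathbb E\ln E_1<\infty$. This is what is needed to obtain the Lai–Wei condition from counting visits. Theorem 2 also covers $q(r)=C/\ln r$, where that moment can be infinite. It exploits the rare periods in which unusually many visits precede the next very long excursion. The same fluctuations produce the triple logarithm in the local time of planar random walk [2].

### 3.2 Failure despite Recurrence

We say that the closed loop *fails* if both of the following hold:

- with positive probability, the state visits $\mathcal X_{\rm RPI}$ infinitely often but is not captured;
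- $\inf_{R>0}\limsup_{t\to\infty}\mathbb P(|X(t)|>R)>0$.

The second property excludes (5) for small $\delta$, whatever the choice of $\eta$ and $c_2$.

**Theorem 3 (Necessity of the integral test).** Let $q$ be a tail that violates $(\star)$. There are a system and a policy with $n=3$, $m=1$, $d=2$ and $|\psi|\le1$, and there are $x_0\in\mathcal X_{\rm RPI}$ and $\vartheta_0$, with the following property. For every $\gamma>0$ and every $\theta_*=[\theta\ \ 0\ \ 0]$ with $|\theta|\le10$, Assumptions 1–3 hold and the closed loop is $q$-recurrent, but it fails.

Theorems 2 and 3 together show that $(\star)$ is necessary and sufficient for $q$-recurrence to imply almost sure capture throughout the class.

The plant in Theorem 3 carries information from one excursion to the next in a noise-free coordinate. The next result shows that the critical power of the logarithm does not depend on this feature.

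**Theorem 4 (Failure with regenerative excursions).** Let $\beta\in(0,1)$ and $q(r)=\min(1,(\ln r)^{-\beta})$. There are a system and a policy with $n=d=3$, $m=1$ and $|\psi|\le1$ such that:

- the noise is uniform on $[-1,1]^3$;
- the input has no effect outside $\mathcal X_{\rm RPI}$;
- the plant's memory is reset at every return.

For suitable $x_0\in\mathcal X_{\rm RPI}$ and $\vartheta_0$, for every $\gamma>0$ and every $|\theta_*|\le10$, Assumptions 1–3 hold and the closed loop is $q$-recurrent, but it fails.

Both systems have polynomially growing trajectories and satisfy Assumptions 1–8 of [12]. Hence recurrence alone cannot replace the containment condition there.

**Remark 2.** Two basis functions is the smallest possible number in Theorem 3. If $d=1$, then $\lambda_{\min}(G)=\lambda_{\max}(G)$, and Lemmas 1 and 2 below give consistency whenever $N(t)\to\infty$. Capture follows at a later visit.

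The same argument applies for any $d$ if the estimator keeps only the samples taken within $h$ steps of a visit, since then $\lambda_{\max}(G(t))=O(N(t))$. This is the truncation idea of [9]. The failures above are therefore caused by the excursion data, although those data obey the model exactly.

## 4 Examples

### 4.1 Example 1: A PWA System in $n$ Dimensions

Consider
$$X(t+1)=AX(t)+\mathbf 1_{\{|X(t)|\le\bar x\}}BU(t)+W(t+1), \tag{6}$$
where $A$ is orthogonal, $B\in\mathbb R^{n\times m}$ has rank $n$, and both are unknown. Thus $f=0$, $\theta_*=[A\ \ B]^\top$ and $\psi(x,u)=(x,\mathbf 1_{\{|x|\le\bar x\}}u)$. Let $W$ and $S$ be uniform on the balls of radii $\bar w>0$ and $\bar s>0$. For $\vartheta=[\hat A\ \ \hat B]^\top$, take
$$\alpha(x,s,\vartheta)=\operatorname{sat}_{\bar u}(-\hat B^\dagger\hat Ax)+s.$$
Assume that
$$|B|\bar s+\bar w<\min(\bar x,\ \sigma_{\min}(B)\bar u). \tag{7}$$

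**Corollary 1 (Pólya dichotomy).** Suppose (7) holds, and let $\mathcal X_{\rm RPI}=\{|x|\le\bar x\}$. If $n\le2$, the conclusions of Theorem 2 hold for all $x_0$, $\vartheta_0$ and $\gamma$. If $n\ge3$ and $|x_0|>\bar x$, no controller achieves capture with probability greater than $(\bar x/|x_0|)^{n-2}$.

Example 1 of [12] is the case $n=m=1$. There the containment condition is verified with $\bar x=3000$, for $B=0.1$, $\bar u=0.9$, $\bar s=0.1$ and $\bar w=0.07$. With the same values, Corollary 1 gives almost sure capture for every $\bar x>0.08$.

*Proof.* Assumption 1 is immediate, with $u_{\max}=\bar u+\bar s$.

*Invariance.* At $\vartheta=\theta_*$,
$$|Ax+B\operatorname{sat}_{\bar u}(-B^\dagger Ax)|\le\max(0,|x|-\sigma_{\min}(B)\bar u).$$
By (7), the closed loop maps $\mathcal X_{\rm RPI}$ into a strictly smaller ball. The pseudo-inverse is continuous at $B$, so Assumption 3.1 holds for some $\bar\vartheta>0$.

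*Excitation.* Let $\mathcal X_{\rm PE}=\{|x|\le\bar x+\bar w/2\}$. For $x$ in this set, $(x+\mathbb W)\cap\mathcal X_{\rm RPI}$ contains a ball of radius $\bar w/4$. The point $x+W$ falls in this ball with probability $4^{-n}$, and is then uniform on it. Write $\zeta=(\zeta_1,\zeta_2)$. The conditional second moment of $\zeta^\top\psi$ is at least
$$(c|\zeta_1|-\bar u|\zeta_2|)_+^2+c|\zeta_2|^2,$$
which is bounded away from zero on the unit sphere. Since $\psi$ is bounded on this event, Assumption 2 follows.

*Access to the excited region.* Suppose $|\bar X(s)|>\bar x+\bar w/2$. With probability $8^{-n}$, the noise $W(s)$ lies within $\bar w/8$ of $-(\bar w/4)\bar X(s)/|\bar X(s)|$. In that case $|X(s)|>\bar x$, and so
$$|\bar X(s+1)|=|X(s)|\le|\bar X(s)|-\bar w/8.$$
Hence Assumption 3.2 holds with $h=1+\lceil8|B|u_{\max}/\bar w\rceil$ and $p_0=8^{-n(h-1)}$.

*Returns.* Let $\varphi(r)$ equal $r$, $\ln r$ or $r^{2-n}$ according as $n=1$, $n=2$ or $n\ge3$. Since $\bar x>\bar w$, the mean value property shows that $\varphi(|X(t)|)$ is a martingale until $\mathcal X_{\rm RPI}$ is entered. For $n\ge3$, optional stopping gives the stated bound.

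Now let $n\le2$. Start at $x$ with $\bar x<|x|<R$, and let $\tau$ be the time at which $|X|$ leaves $(\bar x,R)$. Optional stopping, applied to $|X(t)|^2-t\,\mathbb E|W|^2$ and to $\varphi(|X(t)|)$, gives
$$\mathbb E\tau\le \frac{(R+\bar w)^2}{\mathbb E|W|^2},\qquad \mathbb P(|X(\tau)|\ge R)\le\frac{\varphi(|x|)-\varphi(\bar x-\bar w)}{\varphi(R)-\varphi(\bar x-\bar w)}.$$
In particular, $T_1<\infty$ almost surely. An excursion that leaves $\mathcal X_{\rm RPI}$ starts from $|x|\le C$. If it returns before reaching radius $R\ge1$, its size is at most $C+\tau R^2$. Taking $R=r^{1/5}$, we obtain for large $r$
$$\mathbb P(E_k>r\mid\mathcal F_{T_k})\le C/\ln r+Cr^{-1/5}.$$
This tail satisfies $(\star)$, so Theorem 2 applies. ∎

### 4.2 Plants That Mislead Least Squares

The systems for Theorems 3 and 4 share one construction. During an excursion, the plant moves a regressor in response to earlier noise. This idea comes from the example of Lai and Wei [6]. Here it must be realised by a time-invariant plant that does not know $\theta_*$, and the resulting bias must survive every return to the excited region.

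**State and noise.** The state is $x=(y,v,z)$. The three noise coordinates are independent. The first is uniform on
$$\mathbb W_1=[-M-1,-M+1]\cup[M-1,M+1],$$
where $M=0$ or $M\ge40$. The second is uniform on $[-1,1]$, and the third is specified in Section 4.3.

The coordinate $z$ encodes a *configuration* from a countable set, through a code $\iota$. Each configuration has a mode, which is *landing*, *nominal* or *away*. It also has an *age*, which counts the steps of the current away period and is zero in the other modes. Set
$$\mathcal X_{\rm RPI}=\{x:\ \text{the mode is not away},\ \operatorname{dist}(y,\mathbb W_1)\le1,\ |v|\le11,\ |z|\le41\}.$$

**Dynamics and policy.** The basis function depends only on $x$. Let $\vartheta_1$ be the first column of $\vartheta$, and put
$$f(x,u)=\big(u\mathbf 1_{\mathcal X_{\rm RPI}}(x),\ 0,\ \iota(\text{next configuration})\big),\qquad \alpha(x,s,\vartheta)=-\operatorname{sat}_{20}(\vartheta_1^\top\psi(x)).$$
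The policy is the certainty equivalence cancellation of the uncertain term. The modes evolve as follows.

- From $\mathcal X_{\rm RPI}$, the next mode is nominal.
- From a landing or nominal state outside $\mathcal X_{\rm RPI}$, an away period begins.
- An away period ends with an *idle* step, at which $\psi=0$. The next mode is landing, and the state is then in $\mathcal X_{\rm RPI}$.

In landing mode, $\psi=e_d$. In nominal mode, $\psi=e_i$ with $i=1+\lfloor d\operatorname{frac}(v)\rfloor$.

For $t\ge1$, the variable $\operatorname{frac}(v(t))$ is uniform on $[0,1)$ and independent of $(\mathcal F_{t-1},W_1(t))$, whatever the value of $\theta_*$. The plant makes its random decisions in away mode by comparing this variable with thresholds.

**The experiment.** Define the *bit* of an output by $\chi(y)=\operatorname{sign}(y)$ if $M\ge40$, and by $\chi(y)=(-1)^{\lfloor y\rfloor}$ if $M=0$. Let $y=\mu+W_1$, with $|\mu|\le10$ in the first case and $|\mu|\le1/4$ in the second. Then
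$$\chi(y)\text{ is a fair sign},\qquad \mathbb E[W_1\chi(y)]\ge(M+1)/4. \tag{8}$$
Indeed, the expectation equals $M$ in the first case and $1/2-|\mu|$ in the second.

An *experiment with offset $a$* consists of epochs $j=0,1,\dots$. Epoch $j$ has $4^{a+j}$ away steps, all with the same regressor, which depends on a number $b_j$. The plant reads the bit of each resulting output before choosing its next regressor. Let $\sigma_j$ be the sign of the sum of the bits in epoch $j$, and set
$$b_0=0,\qquad b_{j+1}=b_j+2^{-j}(2+\sigma_j). \tag{9}$$
Then $b_j\in[0,6]$. The configuration records the progress of the experiment, the past signs $\sigma_j$ and the running sum of bits.

### 4.3 Examples 2 and 3

**Example 2 (for Theorem 3).** Take $d=2$, $W_3=0$ and $M\ge40$. The value of $M$ is fixed in Section 5.3 and depends only on $q$.

A single experiment, with offset zero and regressor $(1,b_j)/7$, is continued from one away period to the next. Its progress is retained in every mode. At each away step, the plant chooses between another experiment step and the final idle step. The thresholds are set so that the number $L$ of experiment steps in an away period satisfies
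$$\mathbb P(L\ge l)=q(l+3),\qquad l\ge1.$$
This is possible because a tail violating $(\star)$ is positive everywhere.

Enumerate the configurations, and give the $i$th one the code $\text{age}+1/(i+1)$, $i\ge1$. Values of $z$ that are not codes are decoded as the initial configuration.

An excursion has size $1$ or $L+3$. Since $\mathbb P(L+3>r)=q(\lfloor r\rfloor+1)\le q(r)$ for $r\ge3$, the closed loop is $q$-recurrent.

**Example 3 (for Theorem 4).** Take $d=3$, $M=0$ and $W_3$ uniform on $[-1,1]$. There is just one landing configuration and one nominal configuration. Fix an integer $\kappa\ge2$ with $(\kappa-1)/(\kappa+1)>\beta$.

Each away period first draws a *level* $\ell$ with $\mathbb P(\ell\ge l)=l^{-(\kappa-1)}$. It does so by counting steps, with $\psi=0$, and stopping at the appropriate hazard rate. It then runs $\ell^\kappa$ epochs of a fresh experiment, with offset $a=\ell^{\kappa+1}$ and regressor
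$$\varepsilon\big(1,\ b_j,\ \ell^{-1/2}2^{-(a+j)}\big),\qquad\varepsilon=1/280. \tag{10}$$
This vector has norm at most $1/40$, so (8) applies. The excursion has size at most $\exp(C\ell^{\kappa+1})$. Its tail is therefore $O((\ln r)^{-(\kappa-1)/(\kappa+1)})$, which gives $q$-recurrence.

Enumerate the reachable configurations from $i=0$ in order of age, and give the $i$th one the code $30i$. The plant decodes the nearest code. Decoding is exact, because the perturbation of $z$ is at most $11$. By age $t$ only $O(\ln t)$ epochs can have been completed, so there are polynomially many configurations of age at most $t$.

**Verification of the assumptions.** Assumption 1 is clear in both examples. If $x\in\mathcal X_{\rm RPI}$ and $|\vartheta-\theta_*|\le1$, the input does not saturate and the next value of $y$ is within $1$ of $W_1$. This gives Assumption 3.1 with $\bar\vartheta=1$.

Let $\mathcal X_{\rm PE}$ consist of the points $x$ such that $x+w$ is in nominal mode for all $w\in\mathbb W$. It contains every state predicted from $\mathcal X_{\rm RPI}$, and Assumption 2 holds with $c_{\rm PE}=p_{\rm PE}=1/d$.

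For all admissible inputs and noises, $|X(t)|\le C(1+t+|x_0|)^C$, which gives the growth assumption of [12]. Its Lyapunov assumption holds with $V(x)=|x|$, because $\mathcal X_{\rm RPI}$ is bounded and invariant.

## 5 Proofs

### 5.1 The Capture Bound

**Lemma 1.** Under Assumption 1, with probability at least $1-\delta/2$,
$$|\hat\theta(t)-\theta_*|^2\le\frac{C\ln\big((e+\lambda_{\max}(G(t)))/\delta\big)}{\lambda_{\min}(G(t))}\qquad\text{for all }t\ge1.$$

*Proof.* We use [1, Theorem 1]. For predictable $Z(s)$ and conditionally $\bar w^2$-sub-Gaussian scalars $w(s)$, it states that with probability at least $1-\delta'$, for all $t$,
$$\Big|G(t)^{-1/2}\sum_{s\le t}Z(s)w(s)\Big|^2\le2\bar w^2\ln\frac{\det(G(t)/\gamma)^{1/2}}{\delta'}.$$
Apply this to each column of (3), with $\delta'=\delta/(2n)$. ∎

**Lemma 2.** Under Assumptions 1–3, with probability at least $1-\delta/2$, we have $\lambda_{\min}(G(t))\ge cN(t)$ for all $t$ such that $N(t)\ge C\ln(e/\delta)$.

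*Proof.* Let $H=h+1$ and $\tau_i=T_{1+iH}$, so that $\tau_{i+1}\ge\tau_i+H$. Put $\mu=p_0c_{\rm PE}p_{\rm PE}$ and
$$Y_i=\sum_{s=\tau_i+1}^{\tau_i+h}Z(s+1)Z(s+1)^\top,$$
with $Y_i=\mu I$ if $\tau_i=\infty$. The matrix $Y_i$ is $\mathcal F_{\tau_{i+1}}$-measurable. It is bounded by a constant, since the states within $h$ steps of $\mathcal X_{\rm RPI}$ form a bounded set.

Both $\bar X(s)$ and $\hat\theta(s-1)$ are $\mathcal F_{s-1}$-measurable. Assumption 2 therefore gives
$$\mathbb E[Z(s+1)Z(s+1)^\top\mid\mathcal F_{s-1}]\succeq c_{\rm PE}p_{\rm PE}\mathbf 1_{\{\bar X(s)\in\mathcal X_{\rm PE}\}}I.$$
By Assumption 3.2, $\mathbb E[Y_i\mid\mathcal F_{\tau_i}]\succeq\mu I$. The Azuma–Hoeffding inequality, applied to each entry, yields
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{i<l}Y_i\Big)<\mu l/2\Big)\le2d^2e^{-cl}.$$
Take a union bound over $l\ge C\ln(e/\delta)$. Finally, for $l=\lfloor(N(t)-1)/H\rfloor$ we have $\tau_l\le t$, and hence $G(t)\succeq\sum_{i<l}Y_i$. ∎

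*Proof of Theorem 1.* Work on the intersection of the events in Lemmas 1 and 2. Write $D(t)=\ln(\Lambda(t)/\delta)\ge1$. Since $e+\lambda_{\max}(G(t))\le(1+\gamma)\Lambda(t)$, there are constants $C_0$ and $K_0\ge2$ such that
$$N(t)\ge K_0D(t)\quad\Longrightarrow\quad|\hat\theta(t)-\theta_*|^2\le C_0D(t)/N(t)\le\bar\vartheta^2. \tag{11}$$
Let $b$ bound $\max(1,|\psi(x,u)|^2)$ for $x\in\mathcal X_{\rm RPI}$ and $|u|\le u_{\max}$. Put $K=\max(C_0,K_0+1,K_0b)$.

Assume (4). We show by induction that, for all $t\ge t_0$,
$$X(t)\in\mathcal X_{\rm RPI}\quad\text{and}\quad N(t)\ge K_0D(t)+1. \tag{12}$$
This holds at $t_0$. If it holds at $t$, then $N(t-1)=N(t)-1\ge K_0D(t-1)$. By (11), the estimate $\hat\theta(t-1)$ is within $\bar\vartheta$ of $\theta_*$. Hence $X(t+1)\in\mathcal X_{\rm RPI}$ and $N(t+1)=N(t)+1$.

Moreover, $\Lambda(t)\ge t+1\ge N(t_0)\ge K$, so
$$K_0\big(D(t+1)-D(t)\big)\le K_0b/\Lambda(t)\le1.$$
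This proves (12) at $t+1$. The error bound follows from (11). ∎

### 5.2 Almost Sure Capture

Put $\rho_j=2^jq(\exp 2^j)$. For $x\in[2^j,2^{j+1}]$, monotonicity gives $\rho_{j+1}/2\le xq(e^x)\le2\rho_j$. Substituting $r=e^x$ shows that $(\star)$ is equivalent to
$$\sum_je^{-K\rho_j}=\infty\qquad\text{for every }K>0. \tag{13}$$

The next lemma is a form of the Robbins–Siegmund test for partial maxima; see [3]. We include a short proof of the version that we need.

**Lemma 3.** Let $\zeta_1,\zeta_2,\ldots\ge0$ be i.i.d. with $\mathbb P(\zeta_1>x)=q(e^x)$. If (13) holds, then $\liminf_k k^{-1}\max_{i\le k}\zeta_i=0$ almost surely.

*Proof.* Fix an integer $l\ge1$. Let $A_j=\{\max_{i\le l2^j}\zeta_i\le2^j\}$ and $\pi_j=\mathbb P(A_j)$. For large $j$ we have $\pi_j\ge e^{-2l\rho_j}$, so $\sum_j\pi_j=\infty$.

For $i<j$, independence gives $\mathbb P(A_i\cap A_j)=\pi_i\pi_j^{1-2^{i-j}}$. Distinguishing whether or not $\pi_j\ge\exp(-2^{j-i})$, we obtain
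$$\mathbb P(A_i\cap A_j)\le e\,\pi_i\pi_j+\pi_i\exp(1-2^{j-i}).$$
The Kochen–Stone lemma [4] then gives
$$\mathbb P(A_j\text{ infinitely often})\ge\limsup_{J\to\infty}\frac{(\sum_{j\le J}\pi_j)^2}{\sum_{i,j\le J}\mathbb P(A_i\cap A_j)}\ge\frac1e.$$
The limit inferior in the statement is almost surely constant, by Kolmogorov's zero–one law. It is therefore at most $1/l$, and $l$ is arbitrary. ∎

*Proof of Theorem 2.* Redefine $q$ to be one on $[1,r_0)$, which does not affect $(\star)$. All the $T_k$ are finite, since $q$ tends to zero. By successive conditional quantile couplings, on an enlarged probability space there are i.i.d. variables $\zeta_k$ as in Lemma 3 with $\ln E_k\le\zeta_k$. Then
$$\ln\Lambda(T_k)\le\ln(\Lambda(T_1)+k)+\max_{i\le k}\zeta_i,$$
so $\liminf_k k^{-1}\ln\Lambda(T_k)=0$ almost surely.

Since $N(T_k)=k$, for each $\delta$ condition (4) almost surely holds at some visit. Theorem 1 gives capture with probability at least $1-\delta$, and $\delta$ is arbitrary. After capture, $N(t)=t-O(1)$ and $\Lambda(t)=O(t)$, which gives the error rate.

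For (5), choose $t_\delta$ and $R_\delta$ so that, with probability at least $1-\delta$, the state is captured by time $t_\delta$ and has norm at most $R_\delta$ until then. Take $\eta(t)=R_\delta\mathbf 1_{\{t\le t_\delta\}}$. ∎

### 5.3 Failure of Capture

For an experiment with offset $a$, define
$$\xi_j=\frac{2^{-(a+j)}}{M+1}\sum_{\text{epoch }j}W_1 .$$
These variables are independent, centred and $1$-sub-Gaussian. For a given $J$, put $\nu_j=2^j(b_J-b_j)$ for $j<J$. By (9),
$$\nu_j=\sum_{i=j}^{J-1}2^{j-i}(2+\sigma_i)\in[1,6].$$
Because $\nu_j$ involves $\sigma_j$, it is correlated with the noise in epoch $j$. This is the source of the bias.

**Lemma 4.** There is an absolute constant $C$ such that $\mathbb P\big(\sum_{j<J}\nu_j\xi_j<J/8\big)\le C/J^2$ for all $J\ge1$.

*Proof.* Write $\sum_{j<J}\nu_j\xi_j=\sum_{i<J}\Delta_i$, where
$$\Delta_i=\Big(2\sum_{l=i}^{J-1}2^{i-l}\Big)\xi_i+\sigma_i\sum_{j<i}2^{j-i}\xi_j+\sigma_i\xi_i.$$
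Condition on the epochs before $i$. The pairs $(W_1,\chi)$ in epoch $i$ are then i.i.d. and satisfy (8). In particular, $\xi_i$ and $\sigma_i$ have mean zero.

Since $W_1$ is centred and $\chi$ is a fair sign, $\mathbb E[W_1\mid\chi]=\chi\,\mathbb E[W_1\chi]$. A sum of $k$ independent fair signs has expected modulus at least $\sqrt{k/3}$, by comparison of its second and fourth moments. Hence the conditional mean of $\Delta_i$ is at least $1/(4\sqrt3)>1/8$.

The fourth moments of the $\Delta_i$ are uniformly bounded. By Burkholder's inequality, the martingale part of their sum has fourth moment at most $CJ^2$. Markov's inequality completes the proof. ∎

**Reduction to a forced process.** In both examples, start in $\mathcal X_{\rm RPI}$ in landing mode with blank memory, and let the $(d,1)$ entry of $\vartheta_0$ be $20$.

Suppose that at a landing time the $(d,1)$ entry of the estimate used in (2) has modulus at least $20$. Then $|U|=20$, so the next value of $y$ differs from $W_1$ by between $10$ and $30$. The state therefore leaves $\mathcal X_{\rm RPI}$.

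Call the system with $U\equiv20$ the *forced process*. It runs in *cycles*, each consisting of one landing step, one nominal step and one away period. The adaptive and forced processes have the same modes and regressors until the first landing at which that entry has modulus below $20$.

After $k$ cycles of the forced process, let $G$ be the Gramian and let $Q=\sum ZW_1-\gamma\theta$, where $\theta$ is the first column of $\theta_*$. The last regressor is zero, so the delay in (2) has no effect. By (3), it suffices to show that, with positive probability,
$$|(G^{-1}Q)_d|\ge30\qquad\text{for all }k\ge1. \tag{14}$$
Separate the last coordinate by writing
$$G=\begin{bmatrix}G_\circ&G_\times\\G_\times^\top&G_{dd}\end{bmatrix},\qquad Q=\begin{bmatrix}Q_\circ\\Q_d\end{bmatrix}.$$
Then
$$(G^{-1}Q)_d=\frac{Q_d-G_\times^\top G_\circ^{-1}Q_\circ}{G_{dd}-G_\times^\top G_\circ^{-1}G_\times}. \tag{15}$$
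The denominator is positive and equals $\min\{\zeta^\top G\zeta:\zeta_d=1\}$.

On the events constructed below, the first $k$ cycles last at least $ce^{ck}$ steps. For each $R$, the codes ensure that a cycle spends a bounded number of steps in $\{|x|\le R\}$. Thus the fraction of time spent there tends to zero. By Fatou's lemma, $\limsup_t\mathbb P(|X(t)|>R)$ is at least the probability of the event, for every $R$. This gives the second property of failure.

*Proof of Theorem 3.* The forced process is driven by three independent families: the lengths $L_i$, the noise of the experiment, and the data of the landing and nominal steps. They are independent because each is read from fresh variables at predictable times. Let $J_k$ be the number of epochs completed in the first $k$ cycles.

*Step 1: the excursions are long.* Since (13) fails, there is an integer $K_0$ with $\sum_je^{-K_0\rho_j}<\infty$. For $j\ge1$,
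$$\mathbb P\big(L_i<\exp(2^j)-4\ \text{ for }2\le i\le1+K_02^j\big)\le e^{-K_0\rho_j}.$$
If $j_0$ is large, then with probability at least $1/2$ none of these events occurs for $j\ge j_0$. In that case, $K_02^j<k\le K_02^{j+1}$ implies $J_k\ge2^{j-1}$, and so $k\le K_1J_k$ with $K_1=4K_0$.

The variable $L_1$ is unbounded and independent of the other lengths. Taking it large handles the remaining values of $k$. Hence, for every $J_*$,
$$\mathbb P\big(J_k\ge\max(J_*,k/K_1)\ \text{ for all }k\ge1\big)>0. \tag{16}$$

*Step 2: long excursions bias the estimate.* Consider data from $k\le K_1J$ cycles, in which exactly $J\ge1$ epochs have been completed. Let $\zeta=(-b_J,1)$. Then $\zeta^\top Z=-2^{-j}\nu_j/7$ in epoch $j<J$, and $\zeta^\top Z=0$ in the unfinished epoch. The $2k$ landing and nominal regressors are unit coordinate vectors. Therefore
$$\zeta^\top G\zeta\le J+37(2k+\gamma),\qquad|\zeta^\top Ge_1|\le2^J+6(2k+\gamma),\qquad G_{11}\ge4^{J-1}/49.$$
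The numerator in (15) equals
$$\zeta^\top Q-\frac{\zeta^\top Ge_1}{G_{11}}\,Q_1. \tag{17}$$

The following three estimates hold almost surely as $J\to\infty$, uniformly over $k\le K_1J$ and over the position within the unfinished epoch.

- The landing and nominal steps contribute $o(J)$ to $Q$, by the strong law of large numbers.
- We have $Q_1=o(J2^J)$, by the law of the iterated logarithm.
- The experiment contributes
$$-\frac{M+1}7\sum_{j<J}\nu_j\xi_j\le-\frac{(M+1)J}{56}$$
to $\zeta^\top Q$ for all large $J$, by Lemma 4 and the Borel–Cantelli lemma.

Thus (17) has modulus at least $(M+1)J/56-o(J)$. The denominator in (15) is at most $(1+74K_1)J+37\gamma$. Choose $M=2000(1+74K_1)$. Then $|(G^{-1}Q)_2|\ge30$ whenever $J\ge J_0$ and $k\le K_1J$, where $J_0$ is almost surely finite and independent of the lengths.

Choose $J_*$ with $\mathbb P(J_0\le J_*)>0$. Independence and (16) give (14). On this event the first $k$ cycles last at least $4^{k/K_1-1}$ steps. ∎

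In Example 3, different excursions run different experiments, and they tend to correct one another's bias. The offsets in (10) make the highest-level excursion dominate the first two regressors. The third regressor carries its bias into a direction in which little information is ever collected.

*Proof of Theorem 4.* Let $\ell_i$ be the level of cycle $i$, and let $\xi_{ij}$ be its normalised noise sums. Condition on $\ell_1=\ell_0$, where $\ell_0$ is large. This event has positive probability.

For $\ell\ge\ell_0$, let $\mathcal K_\ell$ be the set of cycles preceding the first one of level greater than $\ell$. Put $R_\ell=\ell^{\kappa-3/4}$.

*Step 1: a typical event.* We claim that, for large $\ell_0$, the following hold for all $\ell\ge\ell_0$ with conditional probability at least $1/2$.

1. At most one cycle in $\mathcal K_\ell$ has level $\ell$.
2. $\sum_{i\in\mathcal K_\ell}\ell_i^{\kappa-1}\le R_\ell$.
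3. For all $k\in\mathcal K_\ell$, we have $\max_j|\xi_{kj}|\le\ell$ and $\big|\sum_{i\le k}\ell_i^{-1/2}\sum_j\xi_{ij}\big|\le R_\ell$.
4. The first cycle of level $\ell$ satisfies $\sum_{j<J}\nu_j\xi_j\ge J/8$, with $J=\ell^\kappa$.

A level that is at least $\ell$ equals $\ell$ with probability at most $\kappa/\ell$. Hence property 1 fails with probability at most $(\kappa/\ell)^2$ for $\ell>\ell_0$, and at most $\kappa/\ell_0$ for $\ell=\ell_0$.

For property 2, note first that $\mathbb P(|\mathcal K_\ell|>\ell^{\kappa-7/8})\le\exp(-c\ell^{1/8})$. The independent variables $(\min(\ell_i,\ell)/\ell)^{\kappa-1}$ lie in $[0,1]$, and for $i\ge2$ they have mean at most $(1+\kappa\ln\ell)\ell^{1-\kappa}$. The sum of the first $\lfloor\ell^{\kappa-7/8}\rfloor$ of them therefore has mean $O(\ell^{1/8}\ln\ell)$. By Chernoff's bound, it exceeds $\ell^{1/4}$ with probability at most $\exp(-c\ell^{1/4})$.

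Given levels that satisfy property 2, we have $|\mathcal K_\ell|\le R_\ell$, and each sum in property 3 is $R_\ell$-sub-Gaussian. So property 3 fails with probability at most
$$2R_\ell\ell^\kappa e^{-\ell^2/2}+2R_\ell e^{-R_\ell/2}.$$
Property 4 fails with probability at most $C\ell^{-2\kappa}$, by Lemma 4. Summing over $\ell\ge\ell_0$ proves the claim.

*Step 2: reduction to the highest-level cycle.* Work on this event and fix $k$. Let $\ell=\max_{i\le k}\ell_i$, $J=\ell^\kappa$ and $a=\ell^{\kappa+1}$. Then $k\le R_\ell$, and exactly one of the first $k$ cycles has level $\ell$. By (10) and properties 2 and 3,
$$G_{33}=O(R_\ell),\qquad Q_3=O(R_\ell). \tag{18}$$

For the cycle of level $\ell$, let $\Phi$ be the $J\times2$ matrix with rows $2^j(1,b_j)$, and write $\xi=(\xi_j)$ and $\nu=(\nu_j)$. Let $\mathbf 1$ be the vector of ones. Every epoch of a lower-level cycle has at most $4^{a-\ell}$ steps, because
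$$(\ell-1)^{\kappa+1}+(\ell-1)^\kappa=\ell(\ell-1)^\kappa\le a-\ell.$$
Summing geometric series, and writing $\epsilon_\ell=\ell^{\kappa+1}2^{-\ell}$, we obtain
$$\frac{G_\circ}{\varepsilon^24^a}=\Phi^\top\Phi+O(\epsilon_\ell),\qquad \frac{\ell^{1/2}G_\times}{\varepsilon^22^a}=\Phi^\top\mathbf 1+O(\epsilon_\ell),\qquad\frac{Q_\circ}{\varepsilon2^a}=\Phi^\top\xi+O(\epsilon_\ell).$$

The first two rows of $\Phi$ are $(1,0)$ and $2(1,b_1)$, with $b_1\in\{1,2,3\}$. Hence $\Phi^\top\Phi\succeq cI$. Also $|\mathbf 1|=\sqrt J$ and $|\xi|\le\ell\sqrt J$. Normalising by $(\Phi^\top\Phi)^{-1/2}$ therefore gives
$$G_\times^\top G_\circ^{-1}Q_\circ=\varepsilon\ell^{-1/2}\big(\mathbf 1^\top\Pi\xi+O(\ell J\epsilon_\ell)\big), \tag{19}$$
where $\Pi$ is the orthogonal projection onto the column space of $\Phi$.

*Step 3: the bias.* This column space is spanned by $\nu$ and the unit vector $\omega$ proportional to $(2^j)_{j<J}$. The entries of $\omega$ are positive and sum to at most $2$. Thus
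$$|\omega^\top\mathbf 1|\le2,\qquad|\omega^\top\xi|\le2\ell,\qquad|\omega^\top\nu|\le12.$$
Put $\tilde\nu=\nu-(\omega^\top\nu)\omega$. Using property 4, we find for large $\ell$ that
$$\mathbf 1^\top\Pi\xi=(\omega^\top\mathbf 1)(\omega^\top\xi)+\frac{(\mathbf 1^\top\tilde\nu)(\xi^\top\tilde\nu)}{|\tilde\nu|^2}\ge-4\ell+\frac{(J-24)(J/8-24\ell)}{36J}\ge\frac J{300}.$$
Combining this with (15), (18) and (19) gives
$$|(G^{-1}Q)_3|\ge\frac{c\,\ell^{\kappa-1/2}-CR_\ell}{CR_\ell}\ge c\,\ell^{1/4}.$$
For large $\ell_0$, this proves (14). The first $k$ cycles last at least $4^a\ge4^k$ steps. ∎

## 6 Conclusion

For RLS-based certainty equivalence control with regional excitation and a bounded invariant set, leaving the set need not be fatal, but returning to it need not be enough. Each visit supplies a bounded amount of information, while an excursion of size $r$ can introduce a bias that takes of order $\ln r$ visits to remove. The integral test $(\star)$ states exactly which tail bounds guarantee that the visits prevail. The planar PWA system passes this test, and it is the last dimension in which almost sure capture from every initial state is possible.

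The counterexamples are discontinuous and built for the purpose. For regenerative excursions with non-degenerate noise, we have identified the critical power of the logarithm, but not the exact lower-order factor. Unbounded invariant sets are not treated here.
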